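# A Short Proof of the Guarantees for Pessimistic Dual Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic Dual Iteration (PEDI), due to Wu, Zhang, Yang and Wang (2021), learns a constrained multi-objective policy from offline data. Their main theorem bounds its suboptimality and constraint violation for an arbitrary dataset. We prove these bounds with one telescoping sum, one averaging inequality and one supporting hyperplane. The argument needs the angle condition only at the optimum, and it compares the output with every policy. The printed theorem requires two repairs: the angle condition must bound the largest angle between support vectors, and the constant in the optimization error depends on the scale of the step length. Counterexamples show that both repairs are necessary. We cover every scale, including the printed one, with a constant of optimal order, and at the standard scale we obtain the published bounds with $C=6$.

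## 1 Introduction

In offline constrained multi-objective reinforcement learning (RL), a policy incurs a vector of costs. Using only a fixed dataset, the learner must keep this vector in a target set while making a convex function of it small. Theorem 1 of Wu et al. (2021) says that $K$ iterations of PEDI achieve both goals, up to $\mathcal O(1/\sqrt K)$ plus the uncertainty along the trajectories of an optimal policy.

Its proof has three components.

(i) The planner is analyzed through a backward induction, an extended value difference lemma, and a decomposition into model evaluation errors (their Lemmas 1, 2, 3, 6 and 7).

(ii) The objective and the constraint are rewritten as maxima involving convex conjugates. The domains of the conjugates are identified, and a regret theorem is applied (their equation (6) and Theorem 5).

(iii) The violation is separated from the suboptimality by a geometric lemma that assumes an angle condition at every common boundary point of two convex sets (their Lemma 4).

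The value difference lemma, the regret theorem and the geometric lemma are quoted from other papers. This leads us to ask:

*Can the guarantees for PEDI be derived directly from its update rules?*

They can, and our contributions are the following.

(i) One identity replaces the five lemmas on planning. Along the learned policy it gives pessimism, and along any other policy it gives the uncertainty term.

(ii) We average the auxiliary points that PEDI already computes. Jensen's inequality and Lipschitz continuity then handle both dual variables, with no conjugate representation.

(iii) One supporting hyperplane gives the geometric inequality, under an angle condition at a single point.

(iv) We show that the theorem is false as printed, for two independent reasons (Appendices A and B). Our theorem is the repaired statement.

### 1.1 Related works

**Constrained and multi-objective RL.** The closest work is Wu et al. (2021), from which we take the algorithm, the form of the bounds, and the plan of first bounding a penalized objective. Their dual analysis and angle condition follow Yu et al. (2021). Conjugate duality combined with online learning also appears in Agrawal and Devanur (2014), Miryoosefi et al. (2019), Miryoosefi and Jin (2021) and Zahavy et al. (2021).

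**Offline RL.** The two-sided bound on a pessimistic Bellman update is due to Jin et al. (2020). Our telescoping identity is the standard one underlying the value difference lemma of Cai et al. (2020). Later work on offline constrained RL, such as Hong and Tewari (2024) and Zhang et al. (2024), analyzes other algorithms under partial coverage. We know of no other proof of the theorem for PEDI.

**Convex optimization.** Our tools are classical. Averaging the primal responses of a dual subgradient method is studied by Nedić and Ozdaglar (2009), and the squared-distance calculation in Lemma 2 is that of Zinkevich (2003). Lemma 3 is a separation argument of Fritz John type (see Bertsekas et al., 2006). Bounding the violation through a penalty twice as large as a multiplier is also standard (Beck, 2017; Efroni et al., 2020). What we add is the short route through these tools and the two repairs.

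### 1.2 Notations

Inequalities, minima and positive parts $x_+$ of vectors are taken coordinatewise. The Euclidean norm is $\|\cdot\|$, its unit ball in $\mathbb R^D$ is $\mathcal B^D$, and $\Pi_{\mathcal X}$ is the projection onto a closed convex set $\mathcal X$. The all-ones vector is $\mathbf 1$. A bar denotes an average over iterations, as in $\bar u=K^{-1}\sum_{k=1}^K u^k$.

## 2 Preliminaries

### 2.1 Constrained multi-objective Markov decision process (CMOMDP)

A CMOMDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, initial state $\underline s$, transition kernels $\mathcal P_h$, and mean costs $c_h:\mathcal S\times\mathcal A\to[0,1]^D$. Put $L=H\sqrt D$ and
$$
\mathbb P_hV(s,a)=\int_{\mathcal S}V(s')\,\mathcal P_h(s'\mid s,a)\,\mathrm ds',\qquad
v^\pi=\mathbb E_\pi\Big[\sum_{h=1}^Hc_h(s_h,a_h)\Big],
$$
where all trajectories start at $\underline s$.

As in Wu et al., a policy may be a mixture of Markov policies, drawn once before the episode. Hence the set $\mathcal V$ of all values $v^\pi$ is convex. Mixing creates no new values: the Markov policy that uses the mixture's conditional law of $a_h$ given $s_h$ has the same state-action marginals.

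The preference function $g:\mathbb R^D\to\mathbb R$ is convex, 1-Lipschitz and coordinatewise nondecreasing. Given a target set $\mathcal W^*\subseteq[0,H]^D$, let $v^*=v^{\pi^*}$ minimize $g$ over $\mathcal V\cap\mathcal W^*$. With $\delta(v)=\operatorname{dist}(v,\mathcal W^*)$, the performance metrics are
$$
\mathrm{SubOpt}(\pi)=g(v^\pi)-g(v^*),\qquad \mathrm{Violation}(\pi)=\delta(v^\pi).
$$
A *support vector* of $\mathcal X$ at $w\in\mathcal X$ is a vector $p\ne0$ with $p\cdot(x-w)\le0$ for all $x\in\mathcal X$.

**Assumption 1.** *Fix $\gamma_{\max}\in[\pi/2,\pi)$ and put $\rho=2/\sin\gamma_{\max}$.*

*(a) The set $\mathcal W^*$ is closed and convex, and $0\le x'\le x\in\mathcal W^*$ implies $x'\in\mathcal W^*$.*

*(b) If $p$ and $q$ are support vectors at $v^*$ of $\mathcal W^*$ and $\mathcal V$ respectively, then $\angle(p,q)\le\gamma_{\max}$.*

Wu et al. impose their angle bound at every common boundary point, but print it for the *smallest* angle between support vectors. Their condition implies (b) when the support directions at $v^*$ are unique. In general, bounding the smallest angle is insufficient for their theorem (Appendix A).

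### 2.2 Offline learning

The dataset supplies estimates $\widehat{\mathcal P}_h,\widehat c_h$ and uncertainty quantifiers $\Gamma_h^{\mathcal P},\Gamma_h^c$. Let $\mathcal E$ be the event that, for all $h,s,a,s'$,
$$
|\widehat{\mathcal P}_h(s'\mid s,a)-\mathcal P_h(s'\mid s,a)|\le\Gamma_h^{\mathcal P}(s,a,s'),\qquad
|\widehat c_h(s,a)-c_h(s,a)|\le\Gamma^c_h(s,a).
$$
Define $\widehat{\mathbb P}_h$ from $\widehat{\mathcal P}_h$ in the same way as $\mathbb P_h$, and put
$$
\Gamma_h(s,a)=H\int_{\mathcal S}\Gamma_h^{\mathcal P}(s,a,s')\,\mathrm ds',\qquad
b_h(s,a)=\Gamma_h(s,a)+\|\Gamma_h^c(s,a)\|_\infty .
$$
The theorem is a deterministic statement on $\mathcal E$. Compliance of the dataset (Assumption 2 of Wu et al.) serves only to make $\mathcal E$ likely, so we do not need it.

## 3 Pessimistic Dual Iteration (PEDI)

We recall the algorithm with scaling parameter $\nu=\rho$, as in the original theorem. Start from any $\alpha^1,\beta^1\in\mathcal B^D$. Iteration $k$ has two parts.

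**Planning.** Put $\theta^k=\rho\alpha^k+\beta^k$ and $V^k_{H+1}=0$. For $h=H,\dots,1$, compute
$$
\begin{gathered}
Q_h^k=\min\big\{\widehat c_h+\widehat{\mathbb P}_hV^k_{h+1}+\Gamma_h\mathbf 1+\Gamma_h^c,\ (H-h+1)\mathbf 1\big\}_+,\\
\pi_h^k(s)\in\arg\min_a\ \theta^k\cdot Q_h^k(s,a),\qquad V_h^k(s)=Q_h^k\big(s,\pi^k_h(s)\big).
\end{gathered}\tag{1}
$$
Write $u^k=V_1^k(\underline s)\in[0,H]^D$.

**Dual update.** Take $x^k\in\arg\max_{x\in\mathcal W^*}\alpha^k\cdot x$ and $y^k\in\partial g^*(\beta^k)$, and set
$$
\alpha^{k+1}=\Pi_{\mathcal B^D}\big(\alpha^k+\eta^k(u^k-x^k)\big),\qquad
\beta^{k+1}=\Pi_{\mathcal B^D}\big(\beta^k+\eta^k(u^k-y^k)\big).
$$
The notation $y^k\in\partial g^*(\beta^k)$ says that $y^k$ maximizes $\beta^k\cdot y-g(y)$ (Rockafellar, 1970, Theorem 23.5). Wu et al. take $g^*$ to be $L$-Lipschitz, as it is when this maximum runs over $[0,H]^D$. We use only the resulting properties
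$$
\|y^k\|\le L,\qquad g(y^k)-\beta^k\cdot y^k\le g(v)-\beta^k\cdot v\quad\text{for all }v\in\mathcal V.\tag{2}
$$

The output $\widehat\pi$ is the uniform mixture of $\pi^1,\dots,\pi^K$. For a scale $\sigma>0$, the step lengths are
$$
\eta^k=\frac{\sigma}{L\sqrt k}\ \text{ for all }k,\qquad\text{or}\qquad \eta^k=\frac{\sigma}{L\sqrt K}\ \text{ for all }k.\tag{3}
$$
The standard scale is $\sigma=1$, as in the projection-free dual update of Yu et al. (2021). The two schedules printed by Wu et al. are (3) with $\sigma=\sqrt D/(1+\rho)$.

## 4 Theoretical results

Put $C_\sigma=2/\sigma+4\sigma$. The optimization error and the intrinsic uncertainty of a policy $\pi$ are
$$
\epsilon_K=C_\sigma(1+\rho)\sqrt{\frac{DH^2}{K}},\qquad
\mathrm{IntUncert}^\pi=2(1+\rho)\sqrt D\sum_{h=1}^H\mathbb E_\pi\big[b_h(s_h,a_h)\big].
$$
We use three independent lemmas, all proved in Appendix C.

**Lemma 1 (Pessimism).** *On $\mathcal E$, for every $k$ and every policy $\pi$,*
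$$
v^{\pi^k}\le u^k\qquad\text{and}\qquad\theta^k\cdot(u^k-v^\pi)\le\mathrm{IntUncert}^\pi .
$$

**Lemma 2 (Averaging).** *Let $f:\mathbb R^D\to\mathbb R$ be convex and 1-Lipschitz. Let $\omega^1\in\mathcal B^D$ and $\omega^{k+1}=\Pi_{\mathcal B^D}(\omega^k+\eta^k(u^k-z^k))$, where $\|u^k\|,\|z^k\|\le L$ and $\eta^k$ is given by (3). If a vector $v$ satisfies*
$$
f(z^k)-\omega^k\cdot z^k\le f(v)-\omega^k\cdot v\quad\text{for all }k,\tag{4}
$$
*then*
$$
f(\bar u)\le f(v)+\frac1K\sum_{k=1}^K\omega^k\cdot(u^k-v)+\frac{C_\sigma L}{\sqrt K}.
$$

**Lemma 3 (Exact penalty).** *Under Assumption 1, every $v\in\mathcal V$ satisfies $g(v^*)-g(v)\le(\rho/2)\,\delta(v)$.*

**Theorem 1 (Suboptimality and constraint violation).** *Under Assumption 1 and on $\mathcal E$, the output of PEDI with step lengths (3) satisfies*
$$
\mathrm{SubOpt}(\widehat\pi)\le\epsilon_K+\mathrm{IntUncert}^{\pi^*},\qquad
\mathrm{Violation}(\widehat\pi)\le\frac2\rho\big(\epsilon_K+\mathrm{IntUncert}^{\pi^*}\big).
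$$
*Moreover, even without Assumption 1(b), the function $F=g+\rho\delta$ satisfies*
$$
F(v^{\widehat\pi})\le F(v^\pi)+\epsilon_K+\mathrm{IntUncert}^{\pi}\quad\text{for every policy }\pi.\tag{5}
$$

*Proof of Theorem 1.*

**First step: the penalized objective.** Let $v=v^\pi$. By (2), condition (4) holds for $(f,\omega^k,z^k)=(g,\beta^k,y^k)$. It also holds for $(\delta,\alpha^k,x^k)$, because $\delta(x^k)=0$ and
$$
-\alpha^k\cdot x^k\le-\alpha^k\cdot\Pi_{\mathcal W^*}v\le\delta(v)-\alpha^k\cdot v .
$$
Both $g$ and $\delta$ are convex and 1-Lipschitz. Add the two conclusions of Lemma 2 with weights $1$ and $\rho$, and apply Lemma 1:
$$
F(\bar u)\le F(v)+\frac1K\sum_{k=1}^K\theta^k\cdot(u^k-v)+\epsilon_K\le F(v)+\mathrm{IntUncert}^\pi+\epsilon_K .
$$
Lemma 1 also gives $0\le v^{\widehat\pi}\le\bar u$, so $g(v^{\widehat\pi})\le g(\bar u)$. For $x=\Pi_{\mathcal W^*}\bar u$, the point $\min\{v^{\widehat\pi},x\}$ lies in $\mathcal W^*$, so
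$$
\delta(v^{\widehat\pi})\le\|(v^{\widehat\pi}-x)_+\|\le\|\bar u-x\|=\delta(\bar u).
$$
Thus $F(v^{\widehat\pi})\le F(\bar u)$, which proves (5).

**Second step: the two metrics.** With $\pi=\pi^*$, inequality (5) reads
$$
\mathrm{SubOpt}(\widehat\pi)+\rho\,\mathrm{Violation}(\widehat\pi)\le\epsilon_K+\mathrm{IntUncert}^{\pi^*}.
$$
The left side is at least $\mathrm{SubOpt}(\widehat\pi)$. By Lemma 3, it is also at least $(\rho/2)\,\mathrm{Violation}(\widehat\pi)$. □

For $\sigma=1$, these are exactly the bounds (10) of Wu et al., with $C=6$. For their printed step length, the same bounds hold with
$$
C=\frac{2(1+\rho)}{\sqrt D}+\frac{4\sqrt D}{1+\rho}.
$$
Appendix B shows that this constant has the right order when it is large. In particular, no absolute constant works for the printed step length.

## 5 Conclusion

The guarantees for PEDI follow from three short arguments. The offline data enter only through the telescoping sum, the step lengths only through the averaging inequality, and the angle condition only through a hyperplane at the optimum. The same proof compares the output with every policy, so it remains informative when the data cover a good policy but no optimal one.

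## References

Agrawal, S. and Devanur, N. R. (2014). Bandits with concave rewards and convex knapsacks. In *ACM Conference on Economics and Computation*.

Beck, A. (2017). *First-Order Methods in Optimization*. SIAM.

Bertsekas, D. P., Ozdaglar, A. E., and Tseng, P. (2006). Enhanced Fritz John conditions for convex programming. *SIAM Journal on Optimization*, 16.

Cai, Q., Yang, Z., Jin, C., and Wang, Z. (2020). Provably efficient exploration in policy optimization. In *International Conference on Machine Learning*.

Efroni, Y., Mannor, S., and Pirotta, M. (2020). Exploration-exploitation in constrained MDPs. *arXiv:2003.02189*.

Hong, K. and Tewari, A. (2024). A primal-dual algorithm for offline constrained reinforcement learning with linear MDPs. *arXiv:2402.04493*.

Jin, Y., Yang, Z., and Wang, Z. (2020). Is pessimism provably efficient for offline RL? *arXiv:2012.15085*.

Miryoosefi, S., Brantley, K., Daumé III, H., Dudík, M., and Schapire, R. (2019). Reinforcement learning with convex constraints. *arXiv:1906.09323*.

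Miryoosefi, S. and Jin, C. (2021). A simple reward-free approach to constrained reinforcement learning. *arXiv:2107.05216*.

Nedić, A. and Ozdaglar, A. (2009). Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM Journal on Optimization*, 19.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Wu, R., Zhang, Y., Yang, Z., and Wang, Z. (2021). Offline constrained multi-objective reinforcement learning via pessimistic dual value iteration. In *Advances in Neural Information Processing Systems*.

Yu, T., Tian, Y., Zhang, J., and Sra, S. (2021). Provably efficient algorithms for multi-objective competitive RL. In *International Conference on Machine Learning*.

Zahavy, T., O'Donoghue, B., Desjardins, G., and Singh, S. (2021). Reward is enough for convex MDPs. In *Advances in Neural Information Processing Systems*.

Zhang, H., Peng, X., Wei, H., and Liu, X. (2024). Safe and efficient: A primal-dual method for offline convex CMDPs under partial data coverage. In *Advances in Neural Information Processing Systems*.

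Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*.

## A Justification of Assumption 1

The examples in Appendices A and B are not used in the proof of Theorem 1. Both have one state, $H=1$, two actions with deterministic costs, exact estimates and zero uncertainty quantifiers. Hence $\mathcal E$ holds and the intrinsic uncertainty vanishes.

To see that bounding the smallest angle is insufficient, take the costs $(0.2,0.6)$ and $(0.8,0.4)$. Let $g(x)=x_1$ and $\mathcal W^*=[0,1]\times[0,0.5]$. The second action is strictly feasible, and the achievable values are
$$
v(t)=(0.2+0.6t,\ 0.6-0.2t),\qquad 0\le t\le1 .
$$
The only common boundary point is $v^*=(0.5,0.5)$. Its support directions are $(0,1)$ for $\mathcal W^*$ and $\pm(1,3)$ for $\mathcal V$. The smallest angle is $\arctan(1/3)$, so the printed assumption allows $\gamma_{\max}=\pi/2$ and $\rho=2$.

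With this $\rho$,
$$
F(v(t))=0.2+0.6t+2(0.1-0.2t)_+\ge F(v(0))+0.2t .
$$
By (5), which uses no angle condition, the output has value $v(t)$ with $t\le5\epsilon_K$. For every fixed $\sigma$, its violation therefore tends to $0.1$ as $K\to\infty$, whereas the printed bound tends to $0$.

## B Dependence on the step length

Take the costs $0$ and $\mathbf 1$ in $\mathbb R^D$, with $g=0$ and $\mathcal W^*=[0,1/4]^D$. The optimal value $v^*=\mathbf 1/8$ is interior to $\mathcal W^*$, so Assumption 1 holds for every $\rho\ge2$. The printed assumption holds too. The smallest angle is $0$ at the origin, and it is at most $\pi/4$ at $\mathbf 1/4$, which is a common boundary point only if $D\ge2$.

Start from $\alpha^1=-\mathbf 1/\sqrt D$, and write $\alpha^k=t_k\mathbf 1/\sqrt D$. Since $\rho\ge2$ and $\|\beta^k\|\le1$, the updates behave as follows.

- If $t_k<-1/2$, the planner selects the cost $\mathbf 1$, and $t_{k+1}=\min\{1,\ t_k+\eta^k\sqrt D\}$.
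- If $t_k>1/2$, it selects the cost $0$, and $t_{k+1}=\max\{-1,\ t_k-\eta^k\sqrt D/4\}$.

Suppose that $M=\max\{\sigma,1/\sigma\}\ge8$, and take $K=\lfloor M/8\rfloor^2$. If $M=1/\sigma$, the total increase of $t_k$ is at most $2\sigma\sqrt K\le1/4$, so the cost $\mathbf 1$ is always selected. If $M=\sigma$, then $\eta^k\sqrt D\ge8$, so $t_k$ alternates between $-1$ and $1$.

In both cases $v^{\widehat\pi}\ge\mathbf 1/2$. A violation bound with constant $C$ therefore forces
$$
\frac{\sqrt D}4\le\frac2\rho\,C(1+\rho)\sqrt{\frac DK}\le3C\sqrt{\frac DK},
\qquad\text{so}\qquad C\ge\frac{\sqrt K}{12}\ge\frac M{192}.
$$
Since $C_\sigma\le6M$, our constant has the optimal order.

For the printed scale $\sigma=\sqrt D/(1+\rho)$, the quantity $M$ is unbounded. Random initialization does not remove the problem: for $D=1$ and large $\rho$, the first case applies to every $\alpha^1<-3/4$.

## C Proofs for Section 4

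We use two textbook facts. Projection onto a closed convex set is nonexpansive. A convex subset of $\mathbb R^n$ has a support vector at each of its points that is not interior (Rockafellar, 1970, Section 11).

### C.1 Proof of Lemma 1

Fix $k$ and omit it from $Q_h^k$, $V_h^k$ and $\theta^k$. Let $T_h=c_h+\mathbb P_hV_{h+1}$, which takes values in $[0,H-h+1]^D$. On $\mathcal E$,
$$
|\widehat c_h+\widehat{\mathbb P}_hV_{h+1}-T_h|\le\Gamma_h\mathbf 1+\Gamma_h^c .
$$
So the quantity truncated in (1) lies between $T_h$ and $T_h+2b_h\mathbf 1$. Truncation can only lower it, and not below $T_h$. Hence
$$
0\le Q_h-T_h\le2b_h\mathbf 1.\tag{6}
$$
Under any policy $\pi$, we have $\mathbb E_\pi[T_h(s_h,a_h)]=\mathbb E_\pi[c_h(s_h,a_h)+V_{h+1}(s_{h+1})]$. Telescoping gives
$$
u^k-v^\pi=\sum_{h=1}^H\mathbb E_\pi\big[V_h(s_h)-T_h(s_h,a_h)\big].\tag{7}
$$
Under $\pi^k$ we have $V_h(s_h)=Q_h(s_h,a_h)$, so every summand is nonnegative by (6). This is the first claim.

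For arbitrary $(s,a)$, the greedy choice in (1) and the bound (6) give
$$
\theta\cdot\big(V_h(s)-T_h(s,a)\big)\le\theta\cdot(Q_h-T_h)(s,a)\le2\|\theta\|_1\,b_h(s,a).
$$
Since $\|\theta\|_1\le(1+\rho)\sqrt D$, the inner product of (7) with $\theta$ gives the second claim. □

### C.2 Proof of Lemma 2

Put $d^k=u^k-z^k$, so that $\|d^k\|\le2L$. Choose a unit vector $e$ with $e\cdot\bar d=\|\bar d\|$, and let $r_k=\|\omega^k-e\|^2\in[0,4]$. Nonexpansiveness gives
$$
r_{k+1}\le r_k-2\eta^k(e-\omega^k)\cdot d^k+4(\eta^k)^2L^2 .
$$
Divide by $2\eta^k$ and sum. Since $1/\eta^k$ is nondecreasing, $\sum_k(r_k-r_{k+1})/\eta^k\le4/\eta^K$, and therefore
$$
\sum_{k=1}^K(e-\omega^k)\cdot d^k\le\frac2{\eta^K}+2L^2\sum_{k=1}^K\eta^k\le C_\sigma L\sqrt K.\tag{8}
$$
By Lipschitz continuity, followed by Jensen's inequality and (8),
$$
f(\bar u)\le f(\bar z)+e\cdot\bar d\le\frac1K\sum_{k=1}^K\big[f(z^k)+\omega^k\cdot(u^k-z^k)\big]+\frac{C_\sigma L}{\sqrt K}.
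$$
By (4), the $k$-th bracket is at most $f(v)+\omega^k\cdot(u^k-v)$. □

### C.3 Proof of Lemma 3

The set
$$
\big\{(z-x,\ z-v,\ t):\ z\in\mathbb R^D,\ x\in\mathcal W^*,\ v\in\mathcal V,\ t\ge g(z)-g(v^*)\big\}
$$
is convex. By optimality of $v^*$, it contains $(0,0,t)$ exactly when $t\ge0$. A supporting hyperplane at the origin thus gives $(p,q,\lambda)\ne0$, with $\lambda\ge0$, such that
$$
p\cdot(z-x)+q\cdot(z-v)+\lambda\big(g(z)-g(v^*)\big)\ge0\tag{9}
$$
for all $z\in\mathbb R^D$, $x\in\mathcal W^*$ and $v\in\mathcal V$. We evaluate (9) at three choices of $z$.

First take $z=v^*$. Setting $v=v^*$ shows that $p$ is zero or supports $\mathcal W^*$ at $v^*$. Setting $x=v^*$ shows the same for $q$ and $\mathcal V$. By Assumption 1(b), $p\cdot q\ge\|p\|\|q\|\cos\gamma_{\max}$, so
$$
\|p+q\|^2\ge\|p\|^2\sin^2\gamma_{\max}+\big(\|q\|+\|p\|\cos\gamma_{\max}\big)^2 .
$$

Next take $z=v^*-p-q$ and $x=v=v^*$. As $g$ is 1-Lipschitz, (9) gives $\|p+q\|^2\le\lambda\|p+q\|$. Therefore
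$$
\|p\|\sin\gamma_{\max}\le\|p+q\|\le\lambda .
$$
In particular $\lambda>0$, since otherwise $p=q=0$ as well.

Finally take $z=v$ and $x=\Pi_{\mathcal W^*}v$. Then
$$
\lambda\big(g(v^*)-g(v)\big)\le\|p\|\,\delta(v)\le\frac{\lambda\,\delta(v)}{\sin\gamma_{\max}}=\lambda\,\frac\rho2\,\delta(v).
$$
Dividing by $\lambda$ proves the lemma. □
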